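# Robust Meta Learning via Minibatch Proximal Update: The Dimension-Free Price of Inserted Outlier Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-shot meta-learning when each of $n$ training tasks is genuine with a known probability $\alpha$, and is otherwise inserted by an adversary who sees the past. The outliers may form a large majority.

For convex losses whose subgradients have second moment at most $\sigma^2$ in every direction, we give a one-pass method that learns both the center and the metric of a minibatch proximal update. It needs no smoothness, curvature or task diversity, and outliers add no dimension factor to its risk.

For arbitrary losses with range one, we give an exponential-time reduction that makes any meta-learner robust. Its risk is within $O(\sqrt{\log(e/\alpha)/K})$ of the risk of that learner when it is told which tasks are genuine and uses half the tasks and shots.

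With matching lower bounds, these results determine the minimax excess risk for the convex class on a $d$-dimensional ball of radius $B$, when the task optima have spread $V\le B$. Up to universal constants it is
$$\frac{\sigma}{\sqrt K}\Big(V\sqrt{\min\{d,K\}}+B\sqrt{\min\{d,\ K,\ \tfrac d{\alpha n}+\log\tfrac1\alpha\}}\Big),$$
and efficient methods attain it for $\alpha\ge1/2$. Finally, every method that adapts isotropically around one learned center must pay a dimension-dependent price for outliers. This includes MAML and the $\ell_{2,1}$-regularized proximal update.

## 1 Introduction

Meta-learning uses a collection of training tasks to prepare a learner for a new task with few samples [1, 2]. Zhou et al. [3] proposed Meta-MinibatchProx, which learns a prior hypothesis $c$ and adapts to a dataset $D$ by minimizing $\mathcal L_D(w)+\frac\lambda2\|w-c\|^2$. For $G$-Lipschitz smooth convex losses, they bound the $K$-shot excess risk by $O(GV/\sqrt K)$. Here $V$ is the root mean squared distance from the prior to the task optima.

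They also argued that the proximal formulation can cope with outlier tasks if the squared norm is replaced by a slowly growing penalty. They supported this with an experiment but gave no guarantee. The underlying question is basic to learning from uncurated tasks: *how much can unrelated or malicious training tasks hurt the tasks we care about?*

Bounding the influence of each task gives only a weak answer. In dimension $d$, the sampling noise in a task's gradient has norm about $\sigma\sqrt{d/K}$, but only $\sigma/\sqrt K$ in each direction. Outliers can spend the same norm in a single direction. With a constant fraction of them, the resulting error is comparable to that of learning from scratch.

Robust mean estimation does not directly fix this. Genuine tasks can have very different gradients even when they share an optimum, so a genuine task may look exactly like an outlier.

**Our contributions.** We show that the price of inserted outliers is free of the dimension, however large their fraction.

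First, for convex losses with bounded directional second moments, we learn the metric of the proximal update along with its center. Directions in which training tasks pull strongly become weakly regularized, and the test task settles them with its own samples. Theorem 1 bounds the price of outliers for a cluster of tasks by $O(\sigma B\sqrt{(1-\alpha)/(\alpha K)})$. It also covers tasks near an unknown low-dimensional subspace. Each training task costs one proximal solve and $O(d^3)$ further operations.

Second, we replace the quadratic regularizer by a relative entropy. This gives a black-box, exponential-time reduction that does not need convexity (Theorem 2). After halving the tasks and shots, it competes with an oracle that knows the genuine tasks. For bounded losses the additive cost is $O(\sqrt{\log(e/\alpha)/K})$. Under a Bernstein condition it is $O(\log(e/\alpha)/K)$, with a factor three on the oracle risk. Neither cost depends on the complexity of the model or of the meta-learner.

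Third, we determine the minimax rate of the convex problem for all $n,K,d,\alpha$ and $V\le B$ (Theorem 3). We also show that changing the radial penalty, as proposed in [3], cannot give dimension-free robustness, however the center is estimated (Theorem 4).

## 2 Related Work

**Optimization based meta-learning.** Learning the center of a regularizer is analyzed in [3, 4, 5], and learning its metric in [5, 6]. These analyses control the average risk over the distribution that generated the training tasks. Under contamination that average includes the outliers, so it does not give the guarantee for genuine tasks that we seek.

**Robust multi-task learning.** Duan and Wang [7] analyze an unsquared-norm penalty under local strong convexity. Kim [8] treats linear regression without eigenvalue lower bounds, using a norm built from each task's own design. Tian, Li and Avella Medina [9] study heterogeneous contaminated tasks. They prove lower bounds for penalized estimators and give optimal algorithms for their model. Kong et al. [10] treat mixed linear regression. Konstantinov et al. [11] allow general classes with identically distributed genuine sources, and their outlier term scales with the complexity of learning from one source.

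To our knowledge, this line of work has no dimension-free guarantee for general convex tasks without curvature, and no black-box guarantee under a majority of outliers.

**Learning from untrusted data.** Charikar, Steinhardt and Valiant [12] handle convex losses with an $\alpha$ fraction of genuine data, using a list of hypotheses or a small trusted sample. Their error is of order $B/\sqrt\alpha$ times the spectral spread of the genuine gradients, up to logarithms. This is the closest precursor of Theorem 1. For identical tasks that spread is $\sigma/\sqrt K$. For different tasks sharing an optimum it can be $\sigma$, and the bound then does not improve with $K$. Other work on untrusted batches assumes nearly identical genuine distributions [13] or linear regression [14].

**Techniques.** The metric in Algorithm 1 comes from the barrier method of Batson, Spielman and Srivastava [15], whose connection to online learning is developed in [16]. Matrix potentials are used to score outliers in [17]. Lemma 1 is a stability argument in the style of [18].

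Algorithm 2 combines four known ideas: running a learner on all subsamples [19], truncated pairwise loss comparisons [20], logit equilibria [21], and the Soft-Bayes update [22]. We prove every property of these tools that we use.

## 3 Meta-Learning with Outlier Tasks

### 3.1 Meta-Problem Formulation

Let $\mathcal W$ be a hypothesis set and $\ell(w,z)$ a real-valued loss. A task $T$ is a distribution over samples $z$. Its risk $\mathcal L_T(w)=\mathbb E_z\,\ell(w,z)$ is assumed finite, and its excess risk is $\mathcal E_T(w)=\mathcal L_T(w)-\inf_{\mathcal W}\mathcal L_T$. We write $\mathcal L_D$ for the average loss on a dataset $D$. Genuine tasks follow a distribution $\mathcal T$.

Training has $n$ rounds. In round $i$, a hidden coin $I_i$ equals one with probability $\alpha$, independently of the past.

- If $I_i=1$, the learner receives a dataset $D_i$ of $K$ independent samples from a fresh task $T_i\sim\mathcal T$.
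- If $I_i=0$, an adversary chooses the $K$ points of $D_i$. It knows $\mathcal T$, the algorithm and all earlier rounds.

The learner then receives $K$ samples from a fresh $T\sim\mathcal T$ and outputs $\hat w$. All expectations include the training data.

A lower bound on the true inlier probability can serve as $\alpha$, because surplus genuine tasks may be counted as outliers. The adversary inserts tasks but cannot select genuine ones to delete. Theorem 4 shows that this restriction is necessary.

The model has a second reading. Suppose the training tasks are i.i.d. from a population $\mathcal P$. Every subpopulation $\mathcal T$ with $\alpha\mathcal T\le\mathcal P$ can be regarded as the genuine one. With fixed tuning parameters, one algorithm therefore meets our bounds for all such subpopulations that satisfy the stated assumptions, even if they overlap.

### 3.2 Learning the Center and the Metric

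**Assumption 1** (Convex tasks). The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and each $\ell(\cdot,z)$ is convex on $\mathbb R^d$. For a measurable choice of subgradients, every genuine task satisfies $\mathbb E_z[\nabla\ell(w,z)\nabla\ell(w,z)^\top]\preceq\sigma^2I$ for all $w\in\mathcal W$.

Examples are linear models with hinge, logistic or absolute loss whose features satisfy $\mathbb E xx^\top\preceq\sigma^2I$. The outliers need not satisfy any moment bound.

**Assumption 2** (Task similarity). Each genuine task has a comparator $w_T=c^*+a_T+b_T\in\mathcal W$, where

- $\|c^*\|\le B$;
- $a_T\in\{Q^{1/2}x:\|x\|\le1\}$ for a fixed $Q\succeq0$ with $\operatorname{tr}Q\le R^2$;
- $\mathbb E\|b_T\|^2\le V^2$.

The case $R=0$ is the similarity model of [3]. If the $a_T$ lie in an $r$-dimensional subspace and have norm at most $B$, one can take $R=B\sqrt r$. The learner knows $\sigma,B,R,V$, but not $c^*$ or $Q$.

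Write $\|v\|_P^2=v^\top Pv$. The minibatch proximal update with center $c$ and metric $P\succ0$ is
$$w_D(c,P)=\operatorname*{argmin}_{w\in\mathcal W}\ \mathcal L_D(w)+\frac\lambda2\|w-c\|_{P^{-1}}^2,\tag{1}$$
which we assume is computed exactly. Set
$$\tau=\frac\sigma{\sqrt K},\quad \beta=\sqrt{\frac{1-\alpha+d/n}{\alpha}},\quad \rho=\sqrt d\,V+(1+\beta)R+\beta B,\quad \lambda=\frac\tau{3\rho},\quad\theta=\frac\tau\beta .$$

---

**Algorithm 1** Proximal meta-learning with a learned metric

Set $c_1=0$ and $Y_1=4d\theta^2I$. For $i=1,\dots,n$:

1. Form $P_i=\dfrac{Y_i^{-2}}{\operatorname{tr}Y_i^{-2}}+\dfrac{Y_i^{-1}}{\operatorname{tr}Y_i^{-1}}+\dfrac Id+\dfrac{c_ic_i^\top}{B^2}$.
2. Compute $w_i=w_{D_i}(c_i,P_i)$ and the meta-gradient $g_i=\lambda P_i^{-1}(c_i-w_i)$.
3. Clip it to $v_i=g_i/\max\{1,\|g_i\|_{P_i}/\theta\}$.
4. Let $c_{i+1}$ be the projection of $c_i-v_i/(2\lambda d)$ onto $\{\|c\|\le B\}$.
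5. Set $Y_{i+1}=Y_i+4\|v_i\|_{P_i}^2I-v_iv_i^\top$.

**Test:** draw $i$ uniformly from $\{1,\dots,n\}$ and output $\hat w=w_D(c_i,P_i)$.

---

**Theorem 1.** *Under Assumptions 1 and 2, for every $\alpha\in(0,1]$ and every adversary, Algorithm 1 is well defined and satisfies*
$$\mathbb E\big[\mathcal L_T(\hat w)-\mathcal L_T(w_T)\big]\le\frac{29\,\sigma}{\sqrt K}\Big(\sqrt d\,V+R+(B+R)\sqrt{\frac{1-\alpha}\alpha+\frac d{\alpha n}}\Big).$$

The proof is in Appendix A.2. The first term corresponds to the bound $GV/\sqrt K$ of [3] with $G=\sigma\sqrt d$. Its coefficient does not depend on $\alpha$, and $V$ is measured from the unknown ideal center. Once $n\ge d$, the other terms are $O(\sigma(B+R)/\sqrt{\alpha K})$ in every dimension.

The mechanism is as follows. The algorithm keeps the matrix $\sum_iv_iv_i^\top$ small in operator norm on every input. All its summands are positive semidefinite, so the same bound holds for the genuine tasks alone. Outliers can cancel the mean of the genuine meta-gradients, but they cannot cancel their second moment.

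### 3.3 Making an Arbitrary Meta-Learner Robust

We now drop Assumptions 1 and 2. Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$, $K_1=\lfloor K/2\rfloor$ and $K_2=K-K_1$.

Let $\mathcal A$ be any meta-learner that maps a list of training datasets and $K_1$ test samples to a hypothesis. If it is randomized, we draw its seed once at the start. Let $r(N)$ be its expected excess risk when trained on $N$ genuine tasks. An oracle that removes the outliers from the first $n_1$ rounds has risk
$$r_{\rm or}=\mathbb E\,r(N),\qquad N\sim\mathrm{Binomial}(n_1,\alpha).$$

Each subset $h\subseteq\{1,\dots,n_1\}$ is a guess of the genuine rounds. Split a new dataset $D$ into $D'$ and $D''$ of sizes $K_1$ and $K_2$, and let $w_h=\mathcal A((D_j)_{j\in h},D')$. For a parameter $\kappa>0$, compare two guesses by
$$\Psi(h,h')=\sum_{z\in D''}\psi\big(\kappa[\ell(w_h,z)-\ell(w_{h'},z)]\big),\qquad\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).$$
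This matrix is antisymmetric, and we extend it bilinearly to distributions over guesses.

Given a strictly positive prior $\pi$, define $q=q_D(\pi)$ by
$$q(h)=\frac{\pi(h)\,e^{-\Psi(h,q)}}{Z},\tag{2}$$
where $Z$ normalizes. Lemma 3 shows that $q$ exists and is unique. It is a proximal update in relative entropy, since it minimizes $p\mapsto\Psi(p,q)+\mathrm{KL}(p\|\pi)$.

---

**Algorithm 2** Proximal meta-learning over guesses

Set $\pi_{n_1+1}(h)=\alpha^{|h|}(1-\alpha)^{n_1-|h|}$. For $i=n_1+1,\dots,n$:

1. Compute $q_i=q_{D_i}(\pi_i)$.
2. Set $\pi_{i+1}=(1-\frac\alpha2)\pi_i+\frac\alpha2q_i$.

**Test:** draw $i$ uniformly from $\{n_1+1,\dots,n\}$, draw $h\sim q_D(\pi_i)$, and output $\hat w=w_h$.

---

**Theorem 2.** *Let $0<\alpha<1$ and $K\ge2$. Put $\Lambda=H(\alpha)/\alpha\le\log(e/\alpha)$, where $H$ is the binary entropy in nats. Write $s_T(w,w')=\mathbb E_z(\ell(w,z)-\ell(w',z))^2$. The following hold for every $\mathcal A$ and every adversary.*

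*(1) Bounded second moment. Suppose $s_T(w,w')\le\Gamma^2$ for all genuine $T$ and all $w,w'$. With $\kappa=\sqrt{10\Lambda/K_2}/\Gamma$,*
$$\mathbb E\,\mathcal E_T(\hat w)\le r_{\rm or}+5\Gamma\sqrt{\Lambda/K}.$$

*(2) Bernstein condition. Suppose $s_T(w,w')\le\nu(\mathcal E_T(w)+\mathcal E_T(w'))$ for all genuine $T$ and all $w,w'$. With $\kappa=1/\nu$,*
$$\mathbb E\,\mathcal E_T(\hat w)\le3r_{\rm or}+20\nu\Lambda/K.$$

The proof is in Appendix B.2. Part (1) applies with $\Gamma=1$ to classification error, for any network and any meta-training method.

Selecting a guess directly on the test sample would give a penalty that grows with $n$, because there are exponentially many guesses. Algorithm 2 spreads that penalty over the remaining training tasks and leaves only $O(\Lambda)$ nats to the test task. Its running time is exponential in $n$.

### 3.4 Statistical Justification: Optimality and the Need for a Metric

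Let $\mathcal W$ be the centered ball of radius $B$, and let $0\le V\le B$. Consider all problems that satisfy Assumption 1 and have task minimizers with $\mathbb E\|w_T-c^*\|^2\le V^2$ for some $c^*\in\mathcal W$. Let $\mathcal R$ be the minimax expected excess risk over these problems and all adversaries.

**Theorem 3.** *For all $n,K,d\ge1$ and $\alpha\in(0,1]$, with $d_*=\min\{d,K\}$,*
$$\mathcal R\asymp\frac\sigma{\sqrt K}\Big(V\sqrt{d_*}+B\sqrt{\min\Big\{d_*,\ \frac d{\alpha n}+\log\frac1\alpha\Big\}}\Big)$$
*up to universal constants. For $\alpha\ge1/2$, the rate is attained by Algorithm 1, by update (1) without meta-training, or by the zero hypothesis, depending on the parameters.*

The proof is in Appendix C.2. Outliers thus have two effects. They reduce the number of useful tasks from $n$ to $\alpha n$, and they cost as much as learning $\log(1/\alpha)$ extra parameters at test time. Taking $V=0$ and $n\to\infty$ also shows that the additive term in Theorem 2(1) has optimal order when $\alpha\le1/2$ and $\log(1/\alpha)\le K$.

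Now let $\mathcal W=\mathbb R^d$. Call a meta-learner *isotropic* if training produces a center $\hat c$ and an adaptation rule with the following symmetry. For every isometry $O$ fixing $\hat c$, replacing each test loss $\ell(\cdot,z)$ by $\ell(O^{-1}\cdot,z)$ replaces the output $\hat w$ by $O\hat w$ in distribution.

This class contains gradient descent from $\hat c$, and hence MAML. It also contains proximal updates with any penalty that depends on $\|w-\hat c\|$, with ties broken symmetrically. In particular it contains the squared, unsquared and logarithmic penalties of [3].

**Theorem 4.** *Let $d\ge2$ and $0<\alpha<1$. Consider problems satisfying Assumptions 1 and 2 with $V=R=0$, where $c^*$ minimizes every genuine task. The following hold for every $n$.*

*(1) Every isotropic meta-learner has worst-case expected excess risk at least*
$$\frac{(1-\alpha)\,\sigma B}{64}\min\Big\{1,\sqrt{\frac{d-1}K}\Big\}.$$

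*(2) Suppose the adversary may instead inspect $n$ genuine training tasks and overwrite an expected fraction $1-\alpha$ of its choice. Then the same lower bound holds for every meta-learner.*

The proof is in Appendix C.3. For example, fix $\alpha=0.95$ and let $d=K=n$ grow. Every isotropic method has worst-case excess risk $\Omega(\sigma B)$, while Algorithm 1 achieves $O(\sigma B/\sqrt K)$.

## 4 Conclusion

Inserted outlier tasks have a dimension-free statistical price, even when they form a majority. For the convex class above we determined this price up to constants. A proximal update with a learned metric attains it efficiently when $\alpha$ is bounded away from zero.

As $\alpha\to0$, the efficient method pays $\alpha^{-1/2}$ where the exponential-time method pays $\sqrt{\log(1/\alpha)}$. Statistical query bounds for list-decodable mean estimation [23] suggest that some gap is inherent, but we do not prove this. We also leave open adaptation to unknown parameters, and adversaries who see future genuine data.

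## A Proof of the Results in Sec. 3.2

### A.1 Auxiliary Lemmas

**Lemma 1.** *Under Assumption 1, fix a genuine task $T$, a center $c$, any $\lambda>0$, and $P\succ0$ with $\operatorname{tr}P\le4$. Let $\hat w=w_D(c,P)$ and $g=\lambda P^{-1}(c-\hat w)$. For every fixed $u\in\mathcal W$,*
$$\mathbb E_D[\mathcal L_T(\hat w)-\mathcal L_T(u)]\le\mathbb E_D\Big[\langle g,c-u\rangle-\frac{\|g\|_P^2}\lambda\Big]+\frac{8\tau^2}\lambda .$$

*Proof.* By optimality, $g$ is a subgradient at $\hat w$ of $\mathcal L_D$ restricted to $\mathcal W$. Since $\hat w=c-Pg/\lambda$,
$$\mathcal L_D(\hat w)-\mathcal L_D(u)\le\langle g,\hat w-u\rangle=\langle g,c-u\rangle-\|g\|_P^2/\lambda .$$
Also $\mathbb E\mathcal L_D(u)=\mathcal L_T(u)$. It remains to bound $\mathbb E[\mathcal L_T(\hat w)-\mathcal L_D(\hat w)]$.

Let $w^{-k}$ minimize (1) with the term $\ell(\cdot,z_k)/K$ removed. Put $e=w^{-k}-\hat w$ and $\gamma=\|\nabla\ell(w^{-k},z_k)\|_P$. Adding the strong convexity inequalities at the two minimizers, and then using convexity of $\ell$, gives
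$$\lambda K\|e\|_{P^{-1}}^2\le\ell(w^{-k},z_k)-\ell(\hat w,z_k)\le\gamma\|e\|_{P^{-1}}.$$
Thus $\|e\|_{P^{-1}}\le\gamma/(\lambda K)$, and the middle expression is at most $\gamma^2/(\lambda K)$.

Since $w^{-k}$ is independent of $z_k$, we have $\mathbb E\gamma^2\le\sigma^2\operatorname{tr}P\le4\sigma^2$. Hence
$$\mathbb E\mathcal L_T(w^{-k})\le\mathbb E\,\ell(\hat w,z_k)+4\tau^2/\lambda .$$

Assumption 1 makes $\mathcal L_T$ a $\sigma$-Lipschitz function on $\mathcal W$, and $P\preceq4I$ gives $\|e\|\le2\|e\|_{P^{-1}}$. Therefore $\mathbb E\mathcal L_T(\hat w)\le\mathbb E\mathcal L_T(w^{-k})+4\tau^2/\lambda$. Combining the two bounds and averaging over $k$ proves the lemma. ∎

**Lemma 2.** *On every input sequence, Algorithm 1 has $Y_i\succ0$ for all $i$. Consequently*
$$\sum_{i=1}^nv_iv_i^\top\preceq UI,\qquad U:=4d\theta^2+4\sum_{i=1}^n\|v_i\|_{P_i}^2 .$$

*Proof.* We show by induction that $Y_i\succ0$ and $\operatorname{tr}Y_i^{-1}\le1/(4\theta^2)$. This holds for $i=1$.

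Drop the index and set $X=Y^{-1}$, $\delta=4\|v\|_P^2$ and $X'=(Y+\delta I)^{-1}$. Clipping gives $\delta\le4\theta^2$, and the induction hypothesis gives $Y\succeq4\theta^2I$. So the commuting matrices $X$ and $X'$ satisfy $X/2\preceq X'\preceq X$.

By the definition of $P$,
$$v^\top X'v\le\|v\|_P^2\operatorname{tr}X\le\tfrac14,\qquad v^\top X'^2v\le\|v\|_P^2\operatorname{tr}X^2 .$$
The first inequality shows that $Y^+=Y+\delta I-vv^\top$ is positive definite. The Sherman–Morrison formula and the identity $X-X'=\delta XX'$ give
$$\begin{aligned}\operatorname{tr}(Y^+)^{-1}&=\operatorname{tr}X-\delta\operatorname{tr}(XX')+\frac{v^\top X'^2v}{1-v^\top X'v}\\&\le\operatorname{tr}X-\Big(2-\frac43\Big)\|v\|_P^2\operatorname{tr}X^2\le\operatorname{tr}X .\end{aligned}$$
This completes the induction. Finally, $Y_{n+1}=UI-\sum_iv_iv_i^\top$. ∎

### A.2 Proof of Theorem 1

For quantities $F_i$ defined on genuine rounds, write
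$$\mathsf A[F]=\frac1{\alpha n}\,\mathbb E\sum_{i=1}^nI_iF_i .$$
This is an expectation under a probability measure. The pair $(c_i,P_i)$ depends only on earlier rounds, and a genuine round has the law of a test task. Hence the quantity to be bounded is
$$\Delta=\mathsf A[\mathcal L_{T_i}(w_i)-\mathcal L_{T_i}(w_{T_i})].$$

Put $m=\mathsf A[\|v_i\|_{P_i}^2]$ and $M=\tau^2+m$. Each outlier round has $\|v_i\|_{P_i}\le\theta$, so
$$\frac{\mathbb EU}{\alpha n}\le\frac{4\theta^2(d+(1-\alpha)n)}{\alpha n}+4m=4M.\tag{3}$$

**Step 1: the cost of clipping.** For every vector $x$,
$$\langle g_i,x\rangle-\frac{\|g_i\|_{P_i}^2}\lambda\le\langle v_i,x\rangle-\frac{\|v_i\|_{P_i}^2}\lambda+\frac{\lambda\langle v_i,x\rangle^2}{4\theta^2}.$$
This is clear if $g_i=v_i$. Otherwise $g_i=(1+t)v_i$ with $t>0$ and $\|v_i\|_{P_i}=\theta$. The claim then follows from $(1+t)^2\ge1+t^2$ by maximizing $t\langle v_i,x\rangle-t^2\theta^2/\lambda$ over $t$.

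Since $\operatorname{tr}P_i\le4$, Lemma 1 applies. With $x_i=c_i-w_{T_i}=(c_i-c^*)-a_{T_i}-b_{T_i}$, it yields
$$\Delta\le\frac{9\tau^2-M}\lambda+\mathsf A[\langle v_i,x_i\rangle]+\frac\lambda{4\theta^2}\mathsf A[\langle v_i,x_i\rangle^2].\tag{4}$$

**Step 2: second moments.** The last summand of $P_i$ gives $\sum_i\langle v_i,c_i\rangle^2\le B^2U/4$. Lemma 2 gives $\sum_i\langle v_i,c^*\rangle^2\le B^2U$. By the triangle inequality and (3), the sum over *all* rounds satisfies
$$\frac1{\alpha n}\mathbb E\sum_{i=1}^n\langle v_i,c_i-c^*\rangle^2\le9B^2M.\tag{5}$$

Next, $\langle v_i,a_{T_i}\rangle^2\le v_i^\top Qv_i$, and Lemma 2 gives $\sum_iv_i^\top Qv_i\le R^2U$. Also $\|v_i\|^2\le d\|v_i\|_{P_i}^2\le d\theta^2$. Therefore
$$\mathsf A[\langle v_i,a_{T_i}\rangle^2]\le4R^2M,\qquad \mathsf A[\langle v_i,b_{T_i}\rangle^2]\le d\theta^2V^2,\qquad \mathsf A[|\langle v_i,b_{T_i}\rangle|]\le V\sqrt{dM}.\tag{6}$$

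Using $\theta=\tau/\beta$ and $M\ge\tau^2$, we obtain
$$\frac{\mathsf A[\langle v_i,x_i\rangle^2]^{1/2}}\theta\le\frac{\beta(3B+2R)\sqrt M}\tau+\sqrt d\,V\le\frac{3\rho\sqrt M}\tau.\tag{7}$$

**Step 3: the linear term.** Let $\eta=1/(2\lambda d)$. Nonexpansiveness of the projection gives
$$\|c_{i+1}-c^*\|^2\le\|c_i-c^*\|^2-2\eta\langle v_i,c_i-c^*\rangle+\eta^2\|v_i\|^2.$$
Summing over all rounds,
$$\sum_{i=1}^n\langle v_i,c_i-c^*\rangle\le\lambda dB^2+\frac U{16\lambda}.$$
After taking expectations and dividing by $\alpha n$, the right side is at most $\lambda\rho^2+M/(4\lambda)$.

We now remove the outlier rounds from this sum. By Cauchy–Schwarz and (5),
$$\frac1{\alpha n}\mathbb E\sum_i(1-I_i)\,|\langle v_i,c_i-c^*\rangle|\le3B\sqrt{\frac{1-\alpha}\alpha M}\le3\beta B\sqrt M .$$
Together with (6), this gives
$$\mathsf A[\langle v_i,x_i\rangle]\le\lambda\rho^2+\frac M{4\lambda}+3\rho\sqrt M.\tag{8}$$

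**Step 4: cancellation.** Recall that $3\rho=\tau/\lambda$. By (7), the last term of (4) is at most $M/(4\lambda)$. Also $3\rho\sqrt M\le(\tau^2+M)/(2\lambda)$. Substituting (8) into (4), all terms in $M$ cancel, and
$$\Delta\le\frac{19\tau^2}{2\lambda}+\lambda\rho^2=\Big(\frac{57}2+\frac13\Big)\tau\rho\le29\tau\rho .\qquad∎$$

## B Proof of the Results in Sec. 3.3

### B.1 Auxiliary Lemmas

**Lemma 3.** *Equation (2) has a unique solution $q$, which depends continuously on $(\Psi,\pi)$. For every guess $h$,*
$$\log\frac{q(h)}{\pi(h)}=\Psi(q,h)+\mathrm{KL}(q\|\pi).$$

*Proof.* The right side of (2) defines a continuous map of the simplex to itself. Brouwer's theorem gives a solution.

For two solutions $q$ and $q'$, antisymmetry gives
$$\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)=-\Psi(q-q',q-q')=0.$$
So the solution is unique. Continuity follows from uniqueness and compactness of the simplex.

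By (2), $\log(q(h)/\pi(h))=\Psi(q,h)-\log Z$. Averaging over $h\sim q$ and using $\Psi(q,q)=0$ shows that $-\log Z=\mathrm{KL}(q\|\pi)$. ∎

**Lemma 4.** *Fix the hypotheses $(w_h)$, a prior $\pi$, a guess $h^*$, and a task $T$ for which all $s_T(w_h,w_{h^*})$ are finite. Let $D''$ be $K_2$ fresh samples from $T$, and let $q$ solve (2). Then*
$$K_2\,\mathbb E_{D''}\mathbb E_{h\sim q}\Big[\kappa\big(\mathcal L_T(w_h)-\mathcal L_T(w_{h^*})\big)-\frac{\kappa^2}2s_T(w_h,w_{h^*})\Big]\le\mathbb E_{D''}\log\frac{q(h^*)}{\pi(h^*)}.$$

*Proof.* We have $e^{\psi(x)}\le1+x+x^2/2$ for all $x$. For $x\ge0$ this is an equality. For $x<0$ it follows from
$$(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1.$$

Let $\phi(h)$ denote the bracket in the statement. Since $\psi$ is odd and the samples are independent,
$$\mathbb E\,e^{-\Psi(h,h^*)}\le(1-\phi(h))^{K_2}\le e^{-K_2\phi(h)}.$$
Thus $f(h)=K_2\phi(h)-\Psi(h,h^*)$ satisfies $\mathbb Ee^{f(h)}\le1$. Two applications of Jensen's inequality give
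$$\mathbb E\Big[\sum_hq(h)f(h)-\mathrm{KL}(q\|\pi)\Big]\le\mathbb E\log\sum_h\pi(h)e^{f(h)}\le0 .$$
Rearranging and applying Lemma 3 at $h^*$ proves the claim. ∎

### B.2 Proof of Theorem 2

Let $h^*=\{j\le n_1:I_j=1\}$. Its law is $\pi_{n_1+1}$, so
$$\mathbb E\log\frac1{\pi_{n_1+1}(h^*)}=n_1H(\alpha).$$
Put $t_i=q_i(h^*)/\pi_i(h^*)$. The update of $\pi_i$ telescopes, and $\pi_{n+1}(h^*)\le1$. Hence
$$\mathbb E\sum_{i>n_1}\log\Big(1-\frac\alpha2+\frac\alpha2t_i\Big)\le n_1H(\alpha).$$

On an outlier round, the summand is at least $\log(1-\alpha/2)\ge-\alpha$. On a genuine round we use
$$1-\frac\alpha2+\frac\alpha2t_i\ge\frac{1+\alpha t_i}2\ge\sqrt{\alpha t_i}.$$
Write $\mathsf A[F]=(\alpha n_2)^{-1}\mathbb E\sum_{i>n_1}I_iF_i$. Since $n_1\le n_2$ and $1-\alpha\le\log(1/\alpha)\le\Lambda$, we get
$$\mathsf A[\log t_i]\le\log\frac1\alpha+2(1-\alpha)+2\Lambda\le5\Lambda.\tag{9}$$

In a genuine round $i>n_1$, condition on the seed of $\mathcal A$, the earlier rounds, $T_i$ and $D_i'$. This fixes $h^*$, $\pi_i$ and all the $w_h$, while $D_i''$ remains fresh. So Lemma 4 applies.

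A genuine round has the law of a test task. Averaging Lemma 4 over these rounds and using (9) gives
$$\kappa\,\mathbb E[\mathcal E_T(\hat w)-\mathcal E_T(w_{h^*})]\le\frac{5\Lambda}{K_2}+\frac{\kappa^2}2\,\mathbb E\,s_T(\hat w,w_{h^*}).\tag{10}$$
All terms are finite, because the conditions of the theorem imply $\mathcal E_T\le\Gamma$ and $\mathcal E_T\le\nu$, respectively. Given $h^*$, the datasets it indexes are i.i.d. genuine ones. Therefore $\mathbb E\,\mathcal E_T(w_{h^*})=r_{\rm or}$.

In part (1), inequality (10) bounds $\mathbb E\,\mathcal E_T(\hat w)-r_{\rm or}$ by
$$\frac{5\Lambda}{\kappa K_2}+\frac{\kappa\Gamma^2}2=\Gamma\sqrt{10\Lambda/K_2}\le5\Gamma\sqrt{\Lambda/K}.$$
In part (2), it gives $\frac12\mathbb E\,\mathcal E_T(\hat w)-\frac32r_{\rm or}\le5\nu\Lambda/K_2$, and the claim follows from $K_2\ge K/2$. ∎

## C Proof of the Results in Sec. 3.4

### C.1 Auxiliary Lemmas

All lower bounds use the loss $\ell(w,(x,y))=|\langle w,x\rangle-y|$. Let $T_u$ be the task with $x\sim N(0,\sigma^2I)$ and $y=\langle u,x\rangle+s\xi$, where $\xi\sim N(0,1)$ is independent of $x$. It satisfies Assumption 1 and is minimized at $u$.

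The *null task* always returns $(0,0)$, so every hypothesis minimizes it. Write $\mathcal O$ for the law of its dataset. The first lemma is Assouad's argument.

**Lemma 5.** *Let $1\le k\le d$ and $r,N>0$, and set $s=2\sigma r\max\{1,\sqrt{N/k}\}$. Let $u$ be uniform on a translate of $\{\pm r/\sqrt k\}^k\times\{0\}^{d-k}$ contained in $\mathcal W$. Suppose that, for any two values $u,u'$, the KL divergence between the laws of the learner's observations is at most $N\,\mathrm{KL}(T_u\|T_{u'})$. Then*
$$\mathbb E\,\mathcal E_{T_u}(\hat w)\ge\frac{\sigma r}{32}\min\{1,\sqrt{k/N}\}.$$

*Proof.* For adjacent vertices, the divergence is at most $2N\sigma^2r^2/(ks^2)\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. So any guess of one sign of $u$ is wrong with probability at least $1/4$.

Let $F$ be the fraction of signs on which the vertex nearest to $\hat w$ differs from $u$. Then $\mathbb EF\ge1/4$ and $\|\hat w-u\|^2\ge Fr^2$. Since $\sigma r\le s$,
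$$\mathcal E_{T_u}(\hat w)=\sqrt{\tfrac2\pi}\Big(\sqrt{s^2+\sigma^2\|\hat w-u\|^2}-s\Big)\ge\sqrt{\tfrac2\pi}\,\frac{\sigma^2r^2F}{3s}.$$
Taking expectations proves the claim. ∎

**Lemma 6.** *Suppose two problems have genuine dataset laws $\alpha\mathcal O+(1-\alpha)\mathcal N_\pm$. Then the adversary can give their training data the same law.*

*Proof.* In problem $\pm$, draw outliers from $(1-\alpha)\mathcal O+\alpha\mathcal N_\mp$. In both problems, each training dataset then has law
$$(\alpha^2+(1-\alpha)^2)\,\mathcal O+\alpha(1-\alpha)(\mathcal N_++\mathcal N_-).\qquad∎$$

### C.2 Proof of Theorem 3

**Upper bound.** The zero hypothesis has excess risk at most $\sigma B=\tau B\sqrt K$. Lemma 1 with $c=0$ and $P=I/d$ gives the bound $\lambda dB^2/4+8\tau^2/\lambda$, which is at most $3\tau B\sqrt d$ for the best $\lambda$. It therefore suffices to achieve
$$O\Big(\tau V\sqrt{d_*}+\tau B\sqrt{d/(\alpha n)+\log(1/\alpha)}\Big).\tag{11}$$

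Suppose $\alpha\ge1/2$, so that $(1-\alpha)/\alpha\le2\log(1/\alpha)$. If $d\le K$, Theorem 1 with $R=0$ gives (11). If $d>K$, apply it with the constant comparator $c^*$, whose spread is zero. Then add $\mathbb E\,\mathcal E_T(c^*)\le\sigma V=\tau V\sqrt{d_*}$.

Suppose $\alpha<1/2$. If $K=1$, the zero hypothesis achieves (11). Otherwise let $\mathcal A$ be the method just described, with $\alpha=1$ and $K_1$ samples per task. On an empty training list, let it use the update without meta-training. Then
$$r(N)=O\big(\tau V\sqrt{d_*}+\tau B\sqrt{d/(N+1)}\big),\qquad\mathbb E\frac1{N+1}\le\frac1{\alpha(n_1+1)}\le\frac2{\alpha n}.$$

By convexity, $|\ell(w,z)-\ell(w',z)|$ is at most the larger of $|\langle\nabla\ell(w,z),w-w'\rangle|$ and $|\langle\nabla\ell(w',z),w-w'\rangle|$. So $s_T\le8\sigma^2B^2$. Theorem 2(1) with $\Gamma=3\sigma B$ now gives (11), because $\Lambda\le3\log(1/\alpha)$.

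**Lower bound.** We use four constructions.

*(a) Task spread.* If $V>0$, let $\mathcal T$ be uniform on the tasks $T_u$ with $u\in\{\pm V/\sqrt d\}^d$. The training data are independent of the test task. Lemma 5 with $r=V$, $k=d$ and $N=K$ gives $\mathcal R\ge\tau V\sqrt{d_*}/32$.

*(b) Finitely many tasks.* Let all genuine tasks equal $T_u$ for an unknown $u\in\{\pm B/\sqrt d\}^d$, and let the outliers be null. By convexity and additivity of KL divergence, Lemma 5 applies with $N=(\alpha n+1)K$. Hence
$$\mathcal R\ge\frac{\tau B}{32}\sqrt{\min\Big\{K,\frac d{\alpha n+1}\Big\}}\ge\frac{\tau B}{64}\sqrt{\min\Big\{d_*,\frac d{\alpha n}\Big\}}.$$

*(c) Outliers, $\alpha\le1/2$.* Let $k=\min\{d,\lfloor\log_2(1/\alpha)\rfloor\}$. Let all genuine tasks equal $T_u$ for an unknown $u\in\{\pm B/\sqrt k\}^k\times\{0\}^{d-k}$.

Since $2^{-k}\ge\alpha$, the adversary can make the training tasks uniform over all $2^k$ candidates, whatever $u$ is. Lemma 5 with $N=K$ gives
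$$\mathcal R\ge\frac{\tau B}{32}\sqrt{\min\{K,k\}}\ge\frac{\tau B}{64}\sqrt{\min\{d_*,\log(1/\alpha)\}}.$$

*(d) Outliers, $1/2<\alpha<1$.* Put $p=1-\alpha^{1/K}$, so that $p\ge\log(1/\alpha)/(2K)$. Problem $\pm$ has a single genuine task. With probability $p$ it returns $x=\sigma e_1/\sqrt p$ and $y=\pm\sigma B/\sqrt p$, and otherwise it returns $(0,0)$. This task satisfies Assumption 1, and its excess risk is $\sigma\sqrt p\,|\langle w,e_1\rangle\mp B|$.

Its dataset is null with probability $\alpha$, so Lemma 6 makes the training data independent of the sign. With probability $\alpha$ the test dataset is null as well. On that event, the excess risk averaged over the two signs is at least $\sigma B\sqrt p$. Thus
$$\mathcal R\ge\alpha\sigma B\sqrt p\ge\frac{\tau B}{3}\sqrt{\log(1/\alpha)}.$$

The largest of these bounds is at least a constant multiple of the claimed rate. ∎

### C.3 Proof of Theorem 4

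(1) Take $s$ from Lemma 5 with $r=B$, $k=d-1$ and $N=K$. In problem $\pm$, a genuine task is null with probability $\alpha$ and is $T_{\pm Be_1}$ otherwise. The point $c^*=\pm Be_1$ minimizes all of them. By Lemma 6, the center $\hat c$ and the adaptation rule can be made independent of the sign.

Condition on them. One of the points $\pm Be_1$ lies at a distance $\varrho\ge B$ from $\hat c$.

An isometry $O$ transforms the random loss functions of $T_u$ into those of $T_{Ou}$. By isotropy, the rule therefore has the same expected excess risk on every $T_u$ with $\|u-\hat c\|=\varrho$. This sphere contains the cube
$$\hat c+\{\pm B/\sqrt{d-1}\}^{d-1}\times\{\sqrt{\varrho^2-B^2}\}.$$
By Lemma 5, the common risk is at least $\frac{\sigma B}{32}\min\{1,\sqrt{(d-1)/K}\}$.

A uniformly random sign selects the distant point with probability at least $1/2$. The test task is non-null with probability $1-\alpha$. Multiplying these factors gives the bound.

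(2) Draw an unknown $u$ uniformly from $\{\pm B/\sqrt d\}^d$. Let a genuine task be null with probability $\alpha$ and $T_u$ otherwise. The adversary overwrites every non-null training dataset with a null one, so training reveals nothing about $u$. Apply Lemma 5 with $r=B$, $k=d$ and $N=K$, and multiply by the probability $1-\alpha$ of a non-null test task. ∎
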